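# Extensive entropy from a single unstable direction in strongly inhibitory pulse-coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ identical leaky integrate-and-fire neurons are globally coupled by inhibitory $\alpha$-pulses of width proportional to $1/N$, the splay state can have a Floquet exponent proportional to $N$. We ask whether this strong instability can support chaos, and prove that it can. We assume strong inhibition and a still stronger input current. The remaining control parameter ranges over an explicit window that starts at the onset of the instability, a discrete set of values excepted. For every $N$, the splay state then belongs to a hyperbolic set that has (i) transverse homoclinic orbits; (ii) an entropy per unit time proportional to $N$; (iii) exactly one positive Lyapunov exponent, also proportional to $N$. This set is a saddle, not an attractor. We also show that, for suitable parameters and a pulse-width independent of $N$, networks of every size have a fully synchronous chaotic attractor whose basin has positive volume.

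## I. INTRODUCTION

Irregular activity in a neural network can come from noise, from disorder in the connections, from differences among the neurons, or from transmission delays. It is useful to know what remains when all of these are removed. The standard model for this purpose is a population of identical leaky integrate-and-fire (LIF) neurons, globally coupled through $\alpha$-pulses [1]. Its familiar regimes are regular: the splay state, clusters, full synchrony and quasiperiodic partial synchrony [2].

Zillmer, Livi, Politi and Torcini [3] studied this model with a pulse-width proportional to $1/N$. For strong inhibition they found an isolated Floquet exponent of the splay state that grows like $N$. Later work extended the linear analysis to other neurons and pulses [4]. Here we ask what invariant dynamics lies behind that exponent. It could simply expel trajectories from the splay state. Alternatively, they could return, and a single unstable direction would then produce information at a rate proportional to the size of the network.

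We prove that the second alternative occurs for an open set of parameters, with strong inhibition and a still stronger input, and for all $N$ at once. The chaotic set is a saddle, so we also ask whether the model can have a chaotic attractor. It can: for suitable parameters there is a synchronous one, whatever the number of neurons.

The closest earlier results are numerical and involve an additional ingredient. Olmi, Politi and Torcini [5] found collective chaos in two coupled LIF populations, with a largest exponent that appears to have a finite limit as $N\to\infty$. They remarked that irregular dynamics had not been found in a single population without disorder. Pazó and Montbrió [6] obtained collective chaos with quadratic neurons and a delay. Monteforte and Wolf [7] found extensive chaos in random networks of theta neurons, where the entropy is shared by a number of exponents proportional to $N$. We know of no earlier proof of chaos for the model of Ref. [1].

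The mechanism can be described as follows. Over a few spikes, the network behaves like one self-inhibited neuron, whose successive thresholds are set by the gaps between the potentials. This neuron obeys a planar map. Each gap records the interspike intervals found $N,2N,\dots$ spikes earlier, so the map is subject to a long delayed feedback. The resulting spectrum resembles the "anomalous" or "strong" chaos of delayed systems [8]. The proofs must establish a transverse homoclinic orbit of the planar map, and must control the feedback uniformly in $N$. They use no numerical computation.

In Sec. II we rescale the model and state the results. Section III treats the planar map in the limit of vanishing leak and damping. Section IV is devoted to the full network and Sec. V to the attractors. Open problems are collected in Sec. VI.

## II. THE MODEL

The potentials $x_i$ and the field $E$ obey
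$$
\dot x_i=a-x_i+gE,\qquad \ddot E+2\alpha\dot E+\alpha^2E=\frac{\alpha^2}{N}\sum_n\delta(t-t_n).
$$
A neuron that reaches $x_i=1$ emits a spike and is reset to $0$, and the $t_n$ are the spike times of the whole network. We take $a>1$, $g<0$ and, as in Ref. [3], $\alpha=\beta N$. We replace $(a,g,\beta)$ by
$$
\theta=\frac{|g|}{a-1},\qquad r=\beta\theta,\qquad \chi=\frac1\kappa=|g|r^2=\frac{\beta^2|g|^3}{(a-1)^2}.
$$
Any positive triple $(\chi,r,\theta)$ can be realized. Small $r$ and $\theta$ at fixed $\chi$ mean $1\ll|g|\ll a$. In this regime $\theta$ is close to the period of a neuron, and $r$ is close to the ratio of interspike interval to pulse-width introduced in Ref. [3].

Set
$$
\ell=\frac\theta N,\qquad s=\frac t\ell,\qquad u=\frac{a-1+gE}{(a-1)r^2},\qquad Y_i=N\kappa(1-x_i).
$$
With primes denoting $d/ds$, the model becomes exactly
$$
u''+2ru'+r^2u=1-\sum_n\delta(s-s_n),\qquad Y_i'=-u-\ell Y_i. \tag{1}
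$$
A neuron fires at $Y_i=0$ and is reset to $N\kappa$. These equations also make sense for $r=0$ and $\ell=0$.

### A. Event-driven map

Just after the $n$th spike, the state consists of
$$
z_n=(\xi_n,u_n)=\big(u'(s_n^+)+\tfrac12,\ u(s_n)\big)
$$
and of the ordered values $0<Y_1<\dots<Y_{N-1}<Y_N=N\kappa$. Differences between potentials decay at a common rate, so the neurons fire cyclically. We denote by $\mathcal F$ the $(N+1)$-dimensional map from one such state to the next. Its fixed point is the splay state.

Let $d_n$ be the value of $Y_1$ at time $s_n$. The interval $\tau_n=s_{n+1}-s_n$ is the *first* positive solution of
$$
\int_0^{\tau}e^{\ell\sigma}u(s_n+\sigma)\,d\sigma=d_n. \tag{2}
$$
Thus $\tau_n=\mathsf T(z_n,d_n)$ and $z_{n+1}=F(z_n,d_n)$. Wherever $u_{n+1}>0$, the functions $\mathsf T$ and $F$ are analytic in $(z,d,r,\ell)$. Integrating Eq. (1) over one interval gives
$$
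\tau_n=1+\xi_{n+1}-\xi_n+r\,h(z_n,d_n),\qquad h=2(u_{n+1}-u_n)+r\int_{s_n}^{s_{n+1}}u\,ds. \tag{3}
$$

**Lemma 1.** *Let $\ell>0$. Consider a bounded solution of $z_{n+1}=F(z_n,d_n)$, $n\in\mathbb Z$, with $d_n>0$ and with $\tau_n$ between two positive constants. It comes from an orbit of the network if and only if*
$$
d_n=N\kappa\sum_{j\ge1}e^{-\ell(s_n-s_{n-jN})}\big(e^{\ell\tau_{n-jN}}-1\big)\quad\text{for all }n. \tag{4}
$$

*Proof.* Put $V(s)=\int_{-\infty}^se^{\ell\sigma}u\,d\sigma$ and $V_n=V(s_n)$. By Eq. (2), $V_{n+1}-V_n=e^{\ell s_n}d_n$, and $V(s)<V_n$ for all $s<s_n$. The neuron that is to fire at $s_n$ must have $Y=e^{-\ell s}(V_n-V(s))$, which is positive before $s_n$. The only remaining requirement is the reset condition
$$
V_{n+N}-V_n=N\kappa e^{\ell s_n}.
$$
Since $V_n\to0$ as $n\to-\infty$, this is equivalent to $V_n=N\kappa\sum_{j\ge1}e^{\ell s_{n-jN}}$. Both sides vanish at $-\infty$, so it is also equivalent to the equality of their increments, which is Eq. (4). ∎

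The increment of the reset condition gives a recursion valid along every orbit:
$$
d_{n+N}=e^{-\ell(s_{n+N}-s_n)}\big[d_n+N\kappa(e^{\ell\tau_n}-1)\big]. \tag{5}
$$

### B. Results

Entropies and exponents below are per unit of the original time $t$. The zero exponent along the flow is omitted. In the limit $r,\theta\to0$, the strong instability sets in at $\chi=6$.

**Theorem 1.** *There is a set $\mathcal E\subset(6,10]$, which can accumulate only at $6$, with the following property. For each $\chi_0\in(6,10]\setminus\mathcal E$ there are $\epsilon,c,C>0$ such that, whenever*
$$
|\chi-\chi_0|<\epsilon,\qquad 0<r<\epsilon,\qquad 0<\theta<\epsilon,
$$
*and for every $N\ge1$, the map $\mathcal F$ has a compact, transitive, uniformly hyperbolic invariant set $\Lambda$. On $\Lambda$ no two neurons have the same potential, and:*

*(i) $\Lambda$ contains the splay state and transverse homoclinic orbits to it;*

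*(ii) the topological entropy of the network on $\Lambda$ lies between $cN/\theta$ and $CN/\theta$;*

*(iii) every ergodic measure on $\Lambda$ has exactly one positive Lyapunov exponent, which lies between $cN/\theta$ and $CN/\theta$. The other $N$ exponents are at most $-1/8$.*

**Theorem 2.** *For every $(\chi,\theta)$ in a nonempty open set, there is a set of values of $r$ of positive Lebesgue measure with the following property. Let $(a,g,\beta)$ be the corresponding parameters, and take $\alpha=\beta$ independently of $N$. Then, for every $N\ge1$, the network has an ergodic invariant measure on fully synchronous states which has a positive Lyapunov exponent and a basin of positive Lebesgue measure.*

## III. VANISHING LEAK AND DAMPING

Let $r=\ell=0$ and $d_n=\kappa$. Write $f=F(\cdot,\kappa)$ and $k=24\kappa=24/\chi$.

Between spikes $u''=1$, so $H_n=24(u-u'^2/2)$ is constant on the $n$th interval. On that interval $u'$ runs from $\xi_n-\frac12$ to $\xi_{n+1}+\frac12$. Equation (2) and the continuity of $u$ at the spikes give
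$$
\tau_n=1+\xi_{n+1}-\xi_n,\qquad H_n=\frac{k}{\tau_n}-\tau_n^2-3(\xi_n+\xi_{n+1})^2,\qquad H_n-H_{n-1}=24\xi_n. \tag{6}
$$
We first solve these equations. In Sec. III C we check that the solution respects the first-crossing rule.

The fixed point is $z_*=(0,\kappa+\frac1{12})$. Its multipliers have product $1$ and sum $2-24/(k+2)$. For $0<k<4$, that is $\chi>6$, it is a saddle with negative multipliers. This suggests the variables
$$
A_n=(-1)^n\xi_n,\qquad m_n=A_n+A_{n+1},\qquad \Delta_n=A_n-A_{n+1},
$$
in which $\tau_n=1-(-1)^nm_n$. Equations (6) become
$$
24A_n=B_{n-1}+B_n,\qquad B_n=\frac{km_n}{\tau_n}+2m_n-(-1)^n(m_n^2+3\Delta_n^2), \tag{7}
$$
where $B_n=(-1)^n(H_n-k+1)$. Subtracting consecutive equations yields
$$
24\Delta_n=K_n(\Delta_{n-1}+2\Delta_n+\Delta_{n+1})+3(-1)^n(\Delta_{n-1}^2-\Delta_{n+1}^2), \tag{8}
$$
$$
K_n=\frac{k}{\tau_{n-1}\tau_{n+1}}+\tau_{n-1}+\tau_{n+1}.
$$

We call a solution of Eq. (7) a *hump* if
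$$
A_{1-n}=A_n,\qquad \tfrac12>A_1>A_2>\cdots,\qquad A_n\to0 .
$$
A hump is a homoclinic orbit along which short (even) and long (odd) intervals alternate.

Along a hump, $u_n>0$ for all $n$. Indeed, direct differentiation gives
$$
\frac{\partial B_n}{\partial A_n}=\frac{24u_n}{\tau_n},\qquad \frac{\partial B_n}{\partial A_{n+1}}=\frac{24u_{n+1}}{\tau_n}.
$$
Every spike is an end of a long interval. On a long interval these derivatives have the form $k/\tau^2+2+8A-4A'$ with $0<A,A'<\frac12$, so they are positive.

We shall continue a transverse hump from small $k$ up to $k=4$. The idea of following an analytic branch inside a cone of monotone solutions comes from global bifurcation theory [9].

### A. Compactness

The equation for $n=1$ reads
$$
\frac{k}{\tau_0}=10+m_0-\frac{B_1}{m_0}. \tag{9}
$$
For a hump, $m_0\le2m_1\le2m_0$ and $m_1^2+3\Delta_1^2\le m_0^2$. Hence $1\le B_1/m_0\le k/(1+m_0)+2+m_0$, and
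$$
8-\frac{k}{1+m_0}\le\frac{k}{\tau_0}<10. \tag{10}
$$
Since $\tau_0=1-m_0$, the first inequality gives $m_0^2\ge1-k/4$. So $A_1=m_0/2$ stays away from both $0$ and $\frac12$ when $k$ stays away from $0$ and $4$.

**Lemma 2.** *A sequence of humps whose parameters converge to $k\in(0,4)$ has a subsequence that converges uniformly to a hump.*

*Proof.* Take a pointwise limit $A$. It solves Eq. (7), is nonincreasing for $n\ge1$, and has $0<A_1<\frac12$. We must show that it tends to zero and decreases strictly. Uniform convergence then follows from monotonicity.

Suppose $A_n\to A_\infty>0$. This constant solves Eq. (7), so $\tau_\pm=1\pm2A_\infty$ satisfy $\tau_+\tau_-=k/4$. The approximating humps contain arbitrarily long stretches that are arbitrarily close to $A_\infty$. On such a stretch,
$$
K_n'=K_n-3|\Delta_{n-1}-\Delta_{n+1}|
$$
is close alternately to the two numbers $K_\pm=4\tau_\mp/\tau_\pm+2\tau_\pm$. Their sum exceeds $12$ because $\tau_+\ne\tau_-$.

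Put $R_n=\Delta_{n+1}/\Delta_n>0$ and $\gamma_n=12/K_n'-1$. Equation (8) implies
$$
R_{n-1}^{-1}+R_n\le2\gamma_n .
$$
Therefore $\gamma_n>0$, the ratios $R_n$ lie between two positive constants, and $R_n\le\gamma_n^2R_{n-1}$. But $K_++K_->12$ gives $\gamma_n\gamma_{n+1}\le\gamma$ for a fixed $\gamma<1$. Thus $R_{n+2}\le\gamma^2R_n$, which is impossible on a long stretch. Hence $A_\infty=0$.

Suppose next that $\Delta_n=0$ for some $n\ge1$. Equation (8) becomes
$$
(\Delta_{n-1}+\Delta_{n+1})\big[K_n+3(-1)^n(\Delta_{n-1}-\Delta_{n+1})\big]=0 .
$$
For even $n$ the bracket exceeds $2-\frac32$. For odd $n$ it exceeds $2-4A_{n-1}+4\Delta_{n+1}>0$. So $\Delta_{n\pm1}=0$. By induction $A$ is constant, a contradiction. ∎

### B. Transversality

**Lemma 3.** *For small $k>0$ there is exactly one hump, and it is transverse.*

*Proof.* By Eq. (10), any hump has $\tau_0\le k/(8-k)$. Since $\Delta_0=0$, Eq. (8) at $n=1$ gives $K_1<12$, whence $\tau_2>(8-k)/12$. It follows that $B_2\le\frac23+O(k)$. Also $B_1\le3+k$, so $A_2<\frac15$.

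Fix $A_1\in[\frac15,\frac12]$ and consider the map $A_n\mapsto(B_{n-1}+B_n)/24$, $n\ge2$, on sequences with values in $[0,\frac15]$. On this set each $B_n$ with $n\ge1$ is nonnegative and increasing in both arguments.

- On a long interval, $B_n\le3+O(k)$ and its two partial derivatives add up to at most $6.8+O(k)$.
- On a short interval, the corresponding bounds are $\frac45+O(k)$ and $4+O(k)$.

The map therefore preserves the set and contracts it by a factor below $\frac12$. It also preserves nonincreasing sequences. Its fixed point is thus nonincreasing and depends analytically on $(A_1,k)$, with $|\partial A_2/\partial A_1|\le1$. It tends to zero, because there is no other constant solution in $[0,\frac15]$.

It remains to impose Eq. (9), namely $k=\tau_0(10+m_0-B_1/m_0)$ with $m_0=2A_1=1-\tau_0$. The bracket is analytic near $(\tau_0,k)=(0,0)$ and is at least $8$ there. So there is exactly one small solution, and it has $\tau_0>0$. The resulting sequence decreases strictly, by the last paragraph of the proof of Lemma 2.

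Finally, parametrize the stable manifold by $A_1$ and differentiate Eq. (7) at $n=1$:
$$
24=\Big(\frac{k}{\tau_0^2}+2\tau_0\Big)\Big(1+\frac{dA_0}{dA_1}\Big)+\frac{dB_1}{dA_1}.
$$
Here $|dB_1/dA_1|\le7$, and $k/\tau_0^2\to\infty$ as $k\to0$. Hence $-1<dA_0/dA_1<0$. The unstable manifold is the mirror image of the stable one under $A_0\leftrightarrow A_1$, so the two have different slopes. ∎

**Lemma 4.** *A transverse hump exists for every $k\in(0,4)$ outside a set with no accumulation point in $(0,4)$.*

*Proof.* Near a given hump, parametrize the local stable manifold analytically by $k$ and $y=A_M$, with $M$ large. Since $u_n>0$, we can solve Eq. (7) backwards to obtain analytic functions $A_0(k,y)$ and $A_1(k,y)$. The inequalities that define a hump persist: finitely many by continuity, and the rest because the stable multiplier of $A$ lies in $(0,1)$. The nearby humps are therefore the zeros of $\Phi=A_0-A_1$. Such a hump is transverse exactly when
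$$
W=(\partial_yA_0)^2-(\partial_yA_1)^2\ne0,
$$
and in that case $\partial_y\Phi\ne0$.

Let $\mathcal S$ be the closure, within the set of humps, of the transverse ones. Near a point of $\mathcal S$ we have $\Phi\not\equiv0$. By Puiseux's theorem, the zeros of $\Phi$ form finitely many injectively parametrized analytic arcs that pass through the point and meet only there. The set $\mathcal S$ consists locally of the arcs on which $W\not\equiv0$. On each of these, $k$ is nonconstant and $W\ne0$ except possibly at the central point. Each of its two halves projects monotonically onto a one-sided neighborhood of the central value of $k$.

By Lemma 2, the projection of $\mathcal S$ to $k\in(0,4)$ is proper, and so its fibers are finite. Consequently the number of transverse humps is constant immediately to the left and immediately to the right of any $k_0$, and the two numbers have the same parity. By Lemma 3 the number is odd outside a discrete set. ∎

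### C. The first-crossing rule

Let $p_1=\xi_{n+1}+\frac12$. For a time $s$ in the $n$th interval, put $p=u'(s)<p_1$. Then
$$
24\int_s^{s_{n+1}}u=(p_1-p)\big[H_n+4(p_1^2+p_1p+p^2)\big]\ge(p_1-p)(H_n+3p_1^2).
$$
So the threshold is not reached prematurely if $H_n+3p_1^2>0$. We check this for $k\ge12/5$, that is $\chi\le10$.

On a short interval, $m_n^2+3\Delta_n^2\le4\max(A_n,A_{n+1})^2\le2m_n$. Thus $H_n=k-1+B_n>0$.

On a long interval put $b=\frac12+A_n$ and $b'=\frac12+A_{n+1}$. Then
$$
H_n+3p_1^2=\frac{k}{b+b'}-(2b-b')^2 .
$$
By Eq. (10), $\tau_0>0.24$, so $b,b'\in[0.5,0.88]$. On this square, $(b+b')(2b-b')^2$ increases with $b$ and decreases with $b'$. It is therefore at most $1.38\times1.26^2<2.2<k$. The same estimate covers $z_*$.

Let $\mathcal E$ consist of the values $\chi\in(6,10]$ excluded in Lemma 4. We have proved the following.

**Proposition 5.** *For $\chi\in(6,10]\setminus\mathcal E$, the map $f$ has a transverse homoclinic orbit $(\hat z_n)$ to $z_*$, given by a hump, and $u>0$ at all its spikes.*

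## IV. THE FULL NETWORK

Fix $\chi_0=1/\kappa_0$ as in Proposition 5. The set $\mathcal K=\{z_*\}\cup\{\hat z_n:n\in\mathbb Z\}$ is a compact hyperbolic set of $f$. We insert copies of the homoclinic excursion into the splay state and correct the result by shadowing in sequence space [10].

Each excursion disturbs the gaps of the neurons involved. We therefore require that excursions be separated in time, and also that no neuron take part in them too often. Throughout this section, $C$ denotes constants that depend only on $\chi_0$.

### A. Sparse excursions

Let $L$ be a large integer. Call $\Sigma\subset\mathbb Z$ *sparse* if no difference of two distinct elements has the form
$$
i+jN,\qquad |i|\le2L,\quad |j|\le L .
$$
The sparse sets form a mixing subshift of finite type $\Omega$. A greedy choice gives a sparse set of density at least $1/[(4L+1)(2L+1)]$, and all its subsets are sparse. Hence, for every $N$,
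$$
h_{\rm top}(\Omega)\ge\frac{\ln2}{(4L+1)(2L+1)}. \tag{11}
$$

Define $z_n^\Sigma=\hat z_{n-m}$ if $|n-m|\le L$ for some $m\in\Sigma$, and $z_n^\Sigma=z_*$ otherwise. This is a pseudo-orbit of $f$ in $\mathcal K$. For large $L$, the linearization along it has an exponential dichotomy with constants independent of $\Sigma$, $N$ and $L$ [10]. We can thus choose $\lambda\in(0,1)$ so that its Green function is bounded by $C\lambda^{3|n-n'|}$ and
$$
|z_n^\Sigma-z_*|\le C\rho_n,\qquad \rho_n=\lambda^{\operatorname{dist}(n,\Sigma)} .
$$

Consider the points $n-jN$ for $L$ consecutive values of $j$. By sparseness, those within distance $L$ of $\Sigma$ are all within distance $L$ of the same element. The sum of $\rho_{n-jN}$ over these $L$ values is therefore at most $2/(1-\lambda)+L\lambda^L\le C$. Summing over blocks gives the estimate that makes the construction uniform in $N$:
$$
\theta\sum_{j\ge1}e^{-3\theta j/4}\rho_{n-jN}\le\frac{C\theta}{1-e^{-3\theta L/4}}\le C(\theta+L^{-1}). \tag{12}
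$$

### B. The delayed feedback

We use the norms $\|y\|_\nu=\sup_ne^{-\nu n}|y_n|$, where
$$
-\ell/4\le\nu\le\nu_0 .
$$
Here $\nu_0\in(0,-\ln\lambda]$ is a small number depending only on $\chi_0$, and we assume $\theta\le\nu_0$. Let $(Sy)_n=y_{n-1}$, $q=e^{-\theta}$, and
$$
P=(1-q)\sum_{j\ge1}q^{j-1}S^{jN}.
$$
The operator $P$ averages over the previous spikes of the same neuron. Note that $\|S^i\|_\nu\le e^{\theta j/4}$ for $0\le i\le jN$.

Let $\mathcal D_n(z,d)$ be the right side of Eq. (4), in which we put $\tau_i=\mathsf T(z_i,d_i)$ and, following Eq. (3), replace $s_n-s_{n-jN}$ by
$$
jN+\xi_n-\xi_{n-jN}+r\sum_{i=n-jN}^{n-1}h(z_i,d_i).
$$
By Lemma 1, we are looking for zeros of
$$
\Psi(z,d)_n=\big(z_{n+1}-F(z_n,d_n),\ d_n-\mathcal D_n(z,d)\big).
$$
We compare $\Psi$ with
$$
\Psi^0(z,d)_n=\big(z_{n+1}-F^0(z_n,d_n),\ d_n-\kappa_0(P\,\mathsf T^0(z,d))_n\big),
$$
where the superscript on $F$ and $\mathsf T$ means $r=\ell=0$.

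The $j$th term of $\mathcal D_n$ has the form
$$
\kappa\theta q^j\,e^{-\omega_j}\,\frac{e^{\ell\tau_{n-jN}}-1}{\ell}.
$$
The quantity $\omega_j$ and its differential are $O(\theta+r\theta j)$, and they involve only indices in $[n-jN,n]$. Moreover
$$
\theta\sum_{j\ge1}e^{-(3/4-Cr)\theta j}(\theta+r\theta j)\le C(\theta+r).
$$
Let $w^\Sigma=(z^\Sigma,d\equiv\kappa_0)$. For small $\eta$, and for $w$ with $\|w-w^\Sigma\|_0\le\eta$, these bounds and Eq. (12) give
$$
\|\Psi(w^\Sigma)\|_0\le C(\epsilon+L^{-1}),\qquad \|D\Psi(w)-D\Psi^0(w^\Sigma)\|_\nu\le C(\epsilon+\eta). \tag{13}
$$

**Lemma 6.** *If $L$ is large and $\theta$ is small, then $\|D\Psi^0(w^\Sigma)^{-1}\|_\nu\le C$ for all $N$, all sparse $\Sigma$ and all $\nu\in[-\ell/4,\nu_0]$.*

*Proof.* By the dichotomy, the first component can be solved for $\delta z$ with a uniform bound. In particular, a perturbation $\delta d$ produces intervals $\delta\tau=G_\Sigma\,\delta d$. It suffices to invert $I-\kappa_0PG_\Sigma$.

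Consider first $\Sigma=\emptyset$, and write $G=G_\emptyset$. Allowing $d_n$ to vary in Eq. (6), we find
$$
\delta H_n=24(\delta d_n-u_*\delta\tau_n),\qquad 24\,\delta\tau_n=\delta H_{n+1}-2\,\delta H_n+\delta H_{n-1},
$$
with $u_*=\kappa_0+\frac1{12}<\frac14$. So $G$ is a convolution with an exponentially decaying kernel and symbol
$$
\hat G(\varphi)=-\frac{4\sin^2(\varphi/2)}{1-4u_*\sin^2(\varphi/2)}\le0 . \tag{14}
$$
The sign is a consequence of the strong instability, which is the condition $u_*<\frac14$.

By Wiener's lemma, the spectrum of $\kappa_0G$ for $\nu=0$ lies inside a rectangle $[-R,\frac18]\times[-\frac18,\frac18]$ of the complex plane. If $\nu_0$ is small, this remains true for $|\nu|\le\nu_0$, with a uniform resolvent bound on the boundary. For $\zeta$ on that boundary and small $\theta$,
$$
|q+(1-q)\zeta|\le q+\tfrac14(1-q)\le e^{-\theta/2}.
$$
Cauchy's formula shows that $M=q+(1-q)\kappa_0G$ satisfies $\|M^j\|_\nu\le Ce^{-\theta j/2}$. Hence
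$$
(I-\kappa_0PG)^{-1}=I+(1-q)\kappa_0G\sum_{j\ge1}M^{j-1}S^{jN},
$$
and this operator has norm at most $1+C\theta\sum_je^{-\theta j/4}\le C$.

For general $\Sigma$, the coefficients of the linearized equations differ from those at $z_*$ by $O(\rho_n)$. The difference of the two responses $\delta z$ thus solves the constant-coefficient equation with a forcing $O(\rho_ne^{\nu n}\|\delta d\|_\nu)$. Since $\rho_{n'}\le\lambda^{-|n-n'|}\rho_n$, the Green function bound gives
$$
|((G_\Sigma-G)\,\delta d)_n|\le C\rho_ne^{\nu n}\|\delta d\|_\nu .
$$
By Eq. (12), $\|P(G_\Sigma-G)\|_\nu\le C(\theta+L^{-1})$. A Neumann series completes the proof. ∎

### C. The chaotic set

Choose first $\eta$ small, then $L$ large, and then $\epsilon$ small, all independently of $N$. By Eq. (13) and Lemma 6, the map
$$
w\mapsto w-D\Psi^0(w^\Sigma)^{-1}\Psi(w)
$$
is a contraction of the closed $\eta$-ball around $w^\Sigma$. So $\Psi$ has a unique zero in that ball. At this zero, $D\Psi$ is invertible in all the norms $\|\cdot\|_\nu$.

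All $d_n$ are positive. By Lemma 1 the zero is an orbit of the network with distinct potentials. Its state after the $n$th spike is given by $z_n$ and
$$
Y_j=\sum_{i=0}^{j-1}e^{\ell(s_{n+i}-s_n)}d_{n+i}. \tag{15}
$$
Let $\pi(\Sigma)$ be the state at $n=0$, and put $\Lambda=\pi(\Omega)$. By uniqueness, $\pi$ intertwines the shift with $\mathcal F$. It is continuous, because a pointwise limit of zeros is a zero, by dominated convergence.

To see that $\pi$ is injective, suppose two of these orbits share their state at $n=0$. Since $f$ is a homeomorphism of $\mathcal K$, their values of $z_{-1}$ are close, and so are their values of $\tau_{-1}$. Between the two candidate times for the previous spike, $u>0$. Integrated backwards, the neuron that fired it can cross the reset value only once there. The previous states therefore agree, and by induction the whole orbits agree. Finally, the orbit determines $\Sigma$, because $\hat z_0$ is isolated in $\mathcal K$.

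Thus $\mathcal F|_\Lambda$ is conjugate to the shift on $\Omega$. Since $u>0$ at the spikes, threshold and reset are both transverse to the flow, and $\mathcal F$ is an analytic diffeomorphism near $\Lambda$. The empty set gives the splay state, and $\Sigma=\{0\}$ gives an orbit homoclinic to it.

### D. Lyapunov spectrum

Consider a tangent orbit over $\Lambda$ bounded by a multiple of $e^{\nu n}$ for all $n\in\mathbb Z$, where $\nu\in[-\ell/4,\nu_0]$. Iterate Eq. (5) $J$ times into the past and differentiate. At fixed $n$, the variation of the remainder $e^{-\ell(s_n-s_{n-JN})}d_{n-JN}$ is $O\big((1+J)e^{-(3/4-Cr)\theta J}\big)$, which tends to zero. So $(\delta z,\delta d)$ lies in the kernel of $D\Psi$ and vanishes. By Eq. (15), the tangent orbit vanishes.

We now use a theorem of Selgrade and of Sacker and Sell [11]: *an invertible continuous linear cocycle over a compact chain-transitive base is uniformly hyperbolic if it has no nonzero bounded full orbit.* It shows that $e^{-\nu}D\mathcal F$ is uniformly hyperbolic over $\Lambda$ for every $\nu\in[-\ell/4,\nu_0]$. The dimension of its expanding bundle depends neither on $\nu$ nor on the point of $\Lambda$.

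We compute this dimension at the splay state, with $\nu=\nu_0$. Keep $N$ fixed and let $(\chi,r,\theta)\to(\chi_0,0,0)$. No multiplier crosses the circle of radius $e^{\nu_0}$ on the way, and the fixed point converges to $(z_*,\kappa_0)$. In the limit, $\mathcal F$ permutes cyclically the gaps $Y_1,Y_2-Y_1,\dots,Y_N-Y_{N-1}$ and acts on $z$ through $F^0$. Its multipliers are then roots of unity, together with the two multipliers of $f$. Exactly one lies outside the circle.

The case $\nu=0$ proves that $\Lambda$ is hyperbolic, so its homoclinic orbits are transverse. Per spike, one exponent exceeds $\nu_0$ and the other $N$ are below $-\ell/4$.

The potentials are updated by $Y_i\mapsto(Y_{i+1}-Y_1)e^{-\ell\tau}$, and $\ell Y_i\le\theta\kappa$. Hence $\|D\mathcal F\|\le C$ in the maximum norm, which bounds the positive exponent. By Ruelle's inequality it also bounds the entropy per spike, while Eq. (11) bounds that entropy from below.

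By Eq. (3), the mean time per spike is $(1+O(r))\,\theta/N$ for every invariant measure. Dividing by it, and using Abramov's formula for the entropy, proves Theorem 1. ∎

## V. SYNCHRONOUS ATTRACTORS

When all neurons fire together, the network obeys the equations for $N=1$. Then $d_n=\kappa$ and $\ell=\theta$, and the dynamics is the planar map $F(\cdot,\kappa)$. We shall destroy the homoclinic orbit of Sec. III by increasing the damping, and then apply two known results.

**Takens [12].** *Consider a real-analytic one-parameter family of surface diffeomorphisms with a saddle whose multipliers satisfy $0<\lambda_s<1<\lambda_u$, with $\ln\lambda_s/\ln\lambda_u$ nonconstant. If the family has an inevitable homoclinic tangency, then it has a generically unfolding quadratic homoclinic tangency.*

We need only the following instance of an inevitable tangency. Two continuously varying arcs of the stable and unstable manifolds are graphs over a common interval and never meet at its endpoints. They cross at one end of the parameter range and are disjoint at the other.

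**Wang and Young [13].** *Suppose a smooth family generically unfolds a quadratic homoclinic tangency, with $\lambda_s\lambda_u<1$ and with the finitely many nonresonance conditions needed for Sternberg linearization. Then, for a set of parameters of positive measure, there is an attractor near the orbit of tangency that carries a Sinai–Ruelle–Bowen (SRB) measure.*

Both results involve only a neighborhood of the saddle and of its homoclinic orbits.

### A. Homoclinic tangency

Put $\theta=0$, $k=4-\varepsilon^2$ and $r=\delta\varepsilon$. Near $(k,r)=(4,0)$, the map is an analytic local diffeomorphism with an analytic fixed point. Let $\xi_*$ be its first coordinate. By Eq. (3) its interval is $\tau_*=1+\kappa r^2$, and by Liouville's formula its Jacobian is $e^{-2r\tau_*}$.

Time reversal changes $r$ into $-r$ and inverts the multipliers. The trace divided by the square root of the Jacobian is therefore even in $r$.

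Define $A_n=(-1)^n(\xi_n-\xi_*)=\varepsilon X_n$ and $A_{n+1}-A_n=\varepsilon^2Z_n$. At $r=0$, Eq. (7) gives
$$
B_n=(k+2)m_n+(-1)^n\big[(k-1)m_n^2-3\Delta_n^2\big]+km_n^3+O(m_n^4).
$$
In $B_{n-1}+B_n$ the quadratic terms cancel at order $\varepsilon^2$, and what remains of them at order $\varepsilon^3$ alternates in sign.

For $r\ne0$, the trace and the Jacobian determine the change in the linear terms. The quadratic terms change by $O(r)$, which again contributes with alternating sign at order $\varepsilon^3$. All other changes are $O(\varepsilon^4)$. We obtain $X_{n+1}=X_n+\varepsilon Z_n$ and
$$
Z_{n+1}=Z_n+\varepsilon\Big[(\tfrac23+c_1\delta^2)X_n-\tfrac{32}3X_n^3-2\delta Z_n+(-1)^nQ(X_n,Z_n,\delta)\Big]+O(\varepsilon^2),
$$
for some constant $c_1$ and polynomial $Q$. The remainder is uniform, together with its derivatives, on compact sets.

The term $Q$ cancels over two steps. The second iterate is thus $\mathrm{id}+2\varepsilon\mathcal V+O(\varepsilon^2)$, where $\mathcal V$ is the vector field of
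$$
X''+2\delta X'=(\tfrac23+c_1\delta^2)X-\tfrac{32}3X^3 . \tag{16}
$$
Its $\lfloor1/(2\varepsilon)\rfloor$th power converges smoothly to the time-one map of Eq. (16). By the stable manifold theorem with parameters, compact pieces of the invariant manifolds converge to those of the flow, in $C^1$ jointly with $\delta$ (cf. Ref. [14]).

At $\delta=0$, Eq. (16) has a homoclinic loop with its tip at $(X,Z)=(8^{-1/2},0)$. Near the tip, the stable and unstable branches are graphs $X=X^{s,u}(Z,\delta)$. The energy of Eq. (16) decreases at the rate $2\delta Z^2$. Hence
$$
\partial_\delta(X^s-X^u)>0
$$
for $Z$ in a small interval $I$ around zero and $\delta$ in a small interval $[0,\delta_1]$. For small $\varepsilon$, the same inequality holds for the map, and $X^s>X^u$ on $I$ at $\delta=\delta_1$.

Fix such an $\varepsilon$ with $24/(4-\varepsilon^2)\notin\mathcal E$. At $\delta=0$, Proposition 5 supplies a transverse hump. Its even iterates have $X>0$, and their coordinate $Z$ changes sign only at $n=0$. Followed backwards from the saddle, they move along the stable branch in steps of size $O(\varepsilon)$. They must therefore pass the tip at $n=0$. The same holds forwards along the unstable branch. So the points with $n=-2,0,2$ lie on both graphs, and $X^s-X^u$ has three simple zeros in $I$.

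There is consequently a subinterval of $I$ at whose ends $X^s-X^u$ is positive and inside which it is somewhere negative. As $\delta$ increases, it stays positive at the ends, and at $\delta_1$ it is positive throughout. This is an inevitable tangency, occurring at positive $\delta$.

For the second iterate, $\lambda_s\lambda_u=e^{-4r\tau_*}$, and $\ln\lambda_u$ is of order $\varepsilon$. The ratio $\ln\lambda_s/\ln\lambda_u$ thus equals $-1$ at $\delta=0$, and lies below $-1$ by $O(\delta)$ for $\delta>0$. It is nonconstant, and it avoids the low-order resonances on $(0,\delta_1]$ if $\delta_1$ was chosen small enough.

Takens' theorem now gives a generically unfolding quadratic tangency at some $r>0$. Such a tangency persists, in the family parametrized by $r$, when $\chi$ is changed slightly and $\theta$ is made slightly positive. For each of these $(\chi,\theta)$, the theorem of Wang and Young gives a positive-measure set of values of $r$ with an SRB measure. We take an ergodic component $\mu$. Its support is close to $z_*$, and its second exponent is negative because the map is dissipative on average.

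### B. Stability against desynchronization

Return to $N$ neurons with the same $(a,g,\alpha)$, keeping the scaled units for $N=1$. Near synchrony, the neurons fire in a volley of $N$ transverse threshold crossings. The return map from one volley to the next is analytic in $z$ and in the $N-1$ gaps between consecutive neurons. It extends analytically to small gaps of either sign, and it preserves the sign of each gap.

To first order, two neurons separated by a small gap $y$ at threshold fire a time $y/u$ apart. During that time the first one moves away from the reset value with speed $u+\theta\kappa$. The gap then decays until the next volley. So at synchrony each gap is multiplied by
$$
e^{-\theta\tau}\big(1+\theta\kappa/u\big).
$$
On the support of $\mu$, $\tau$ is close to $1$ and $\kappa/u$ is close to $\frac23$. This factor is therefore uniformly less than $1$.

It follows that $\mu$ is an SRB measure of the extended return map, with one positive exponent and $N$ negative ones. Take a short unstable curve in the synchronous plane. On it, choose a positive-length set of $\mu$-generic points whose local stable manifolds have uniform size and are uniformly transverse to the curve.

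Translate the curve by any sufficiently small vector with positive gap components. By absolute continuity of the stable lamination [15], the translate meets these stable manifolds in a set of positive length. By Fubini's theorem, the basin of $\mu$ has positive Lebesgue measure among the states with positive gaps. The orbits of these states stay near synchrony and keep positive gaps, so they are orbits of the network. This proves Theorem 2. ∎

## VI. CONCLUSIONS AND PERSPECTIVES

In the regime of Theorem 1, the isolated Floquet exponent found in Ref. [3] belongs to a whole hyperbolic set of irregular spike trains. Their interspike intervals fluctuate by a fraction of the mean that does not vanish as $N$ grows. The entropy is extensive although the unstable dimension is one. The network gains its entropy from a single direction that expands at the speed of the pulses, while Eq. (14) keeps the remaining directions contracting. Theorem 2 shows that disorder, delay and a second population are also unnecessary for attracting chaos.

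The two results concern different invariant sets. The set of Theorem 1 is not attracting, and the exponent of the synchronous attractor of Theorem 2 does not grow with $N$. We have not proved that an attractor can have entropy proportional to $N$, and we regard this as the main open question.

Our proofs also require small $r$ and $\theta$, so they do not cover the value $a=1.3$ used in Ref. [3]. When $\theta$ is not small, one excursion changes the gaps by a finite fraction. A homoclinic orbit would then have to be constructed together with all its later echoes. Finally, we do not know whether the exceptional set $\mathcal E$ is empty.
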